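# A direct proof of the completeness of inverse subsumption with minimal complements

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse entailment finds a hypothesis by generalizing the negation of a ground bridge theory. Yamamoto, Inoue and Iwanuma (2012) proved that subsumption suffices for this generalization, once the bridge theory is extended with the tautologies given by a finite set of ground literals called an induction field. Their theorem covers every hypothesis whose instances include a finite ground hypothesis that contradicts the bridge theory and uses only literals of the field. Their proof goes through a duality theorem for minimal hitting sets and an analysis of resolution derivations. In this paper, we prove the same theorem, under the same assumptions, directly from the definitions. For each clause to be subsumed we write down one interpretation, and the hypothesis clause that it falsifies is the required subsumer.

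**Keywords** Inverse subsumption · Inverse entailment · Minimal complement · Pure literal · Inductive logic programming

## 1 Introduction

Explanatory induction asks for a hypothesis $H$ that is consistent with a background theory $B$ and, together with $B$, entails given examples $E$. Methods based on *inverse entailment* (Muggleton 1995) derive a ground *bridge theory* $F$ from $B \wedge \neg E$ and then look for $H$ with

$$H \models \neg F. \tag{1}$$

CF-induction (Inoue 2004) inverts the entailment in (1) itself. Progol (Muggleton 1995), the residue procedure (A. Yamamoto 2003) and HAIL (Ray et al. 2003) look instead for a hypothesis that *subsumes* a clausal form of $\neg F$. This search is easier to organize, but it can miss hypotheses.

Yamamoto et al. (2012) showed how to recover them. Fix a finite set of ground literals, the *induction field*, and add to $F$ the tautology $\neg A \vee A$ for each atom $A$ that the field contains with both signs. Their Main Theorem concerns any hypothesis whose instances include a finite ground hypothesis that lies in the field and satisfies (1). It states that such a hypothesis subsumes the non-tautological clauses of the minimal complement of the extended theory.

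*Example 1* Let

$$B = \{a \wedge b \wedge c \supset e\}, \qquad E = \{e\}, \qquad H = \{a,\ a \supset b,\ c\},$$

and let $F = B \cup \{\neg e\}$. The negation of $F$ has the clausal form $\{a \vee e,\ b \vee e,\ c \vee e\}$. This theory is entailed by $H$, but no clause of $H$ subsumes $b \vee e$. If we add $\neg a \vee a$ to $F$ before negating, and discard tautologies and properly subsumed clauses afterwards, we get

$$\{a \vee e,\ \ \neg a \vee b \vee e,\ \ \neg a \vee c \vee e\}. \tag{2}$$

Each of these three clauses contains a clause of $H$.

The original proof rests on two auxiliary theorems, which are established in two appendices by eight lemmas and the Subsumption theorem for resolution. We give a proof that needs none of these results and cites no others.

The idea is as follows. A clause $D$ of a theory such as (2) mentions every atom that the field contains with both signs. After $D$ is made false, the literals of the field that remain unassigned cannot conflict, so they can all be made true. The resulting interpretation satisfies $F$ and therefore falsifies a ground instance of a clause of $H$. But the only false literals of the field are literals of $D$, so this instance is contained in $D$. The step that makes the remaining literals true is the familiar pure literal rule (Davis and Putnam 1960).

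Section 2 fixes the definitions. Section 3 states and proves the theorem and traces the proof on Example 1. Section 4 records what the proof uses and compares it with earlier work, and Sect. 5 concludes.

## 2 Background

All notions in this section are those of Yamamoto et al. (2012).

### 2.1 Preliminaries

We work in ordinary first-order clausal logic, with no interpreted predicates (Nienhuys-Cheng and De Wolf 1997). Thus every assignment of truth values to the ground atoms defines a Herbrand interpretation.

A *literal* is an atom $A$ or its negation $\neg A$, and we identify $\neg\neg A$ with $A$. A *clause* is a finite set of literals, read as their universally closed disjunction. It need not be Horn. It is a *tautology* if it contains both $A$ and $\neg A$ for some atom $A$. The empty clause is written $\bot$. A *clausal theory* is a finite set of clauses, read as their conjunction. An expression without variables is *ground*.

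**Definition 1** (Subsumption) A clause $C$ *subsumes* a clause $D$ if $C\theta \subseteq D$ for some substitution $\theta$. A clausal theory $S$ *subsumes* a clausal theory $T$, written $S \succeq T$, if each clause of $T$ is subsumed by a clause of $S$.

### 2.2 Hypotheses and bridge theories

**Definition 2** (Hypothesis, bridge theory) Let $B$ and $E$ be clausal theories. A *hypothesis* wrt $B$ and $E$ is a clausal theory $H$ such that $B \wedge H$ is consistent and entails $E$. A *bridge theory* wrt $B$ and $E$ is a ground clausal theory $F$ such that $B \wedge \neg E \models F$.

### 2.3 Residue and minimal complements

The *complement* of a ground clausal theory $S = \{C_1, \dots, C_n\}$ is obtained by choosing one literal from each clause, in all possible ways, and negating the chosen literals:

$$\overline{S} = \bigl\{\, \{\neg l_1, \dots, \neg l_n\} \bigm| l_1 \in C_1, \dots, l_n \in C_n \,\bigr\}.$$

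For $n = 0$ this gives $\{\bot\}$.

For a ground clausal theory $T$, let $\tau(T)$ consist of the clauses of $T$ that are not tautologies, and let $\mu(T)$ consist of the clauses of $T$ that are minimal under inclusion. The *residue complement* of $S$ is $R(S) = \tau(\overline{S})$, and its *minimal complement* is $M(S) = \mu(\overline{S})$. Since $\tau$ and $\mu$ only delete clauses, each clause of $\tau(M(S))$ is a non-tautological clause of $\overline{S}$.

## 3 Inverse subsumption with minimal complements

### 3.1 Completeness of generalization

**Definition 3** (Induction field) An *induction field* $\mathcal{I}_H = \langle \mathbf{L} \rangle$ is given by a finite set $\mathbf{L}$ of ground literals. A ground clausal theory *belongs to* $\mathcal{I}_H$ if all its literals are in $\mathbf{L}$. We put

$$\mathit{Taut}(\mathcal{I}_H) = \{\neg A \vee A \mid A \in \mathbf{L} \text{ and } \neg A \in \mathbf{L}\}.$$

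**Definition 4** (Hypothesis wrt $\mathcal{I}_H$ and $F$) A hypothesis $H$ is a *hypothesis wrt $\mathcal{I}_H$ and $F$* if some ground hypothesis $H_g$, made up of instances of clauses of $H$, belongs to $\mathcal{I}_H$ and satisfies $F \models \neg H_g$.

**Definition 5** A clausal theory $H$ is *derived by inverse subsumption with minimal complements* from $F$ wrt $\mathcal{I}_H$ if

$$H \succeq \tau(M(F \cup \mathit{Taut}(\mathcal{I}_H))). \tag{3}$$

Yamamoto et al. (2012, Definition 6) phrase this as a procedure, which computes the right-hand side of (3) and then constructs any $H$ satisfying (3).

**Main Theorem** (Yamamoto et al. 2012) *Let $F$ be a bridge theory wrt a background theory $B$ and examples $E$, and let $\mathcal{I}_H = \langle \mathbf{L} \rangle$ be an induction field. Then every hypothesis $H$ wrt $\mathcal{I}_H$ and $F$ is derived by inverse subsumption with minimal complements from $F$ wrt $\mathcal{I}_H$.*

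*Proof of Main Theorem* Take $H_g$ as in Definition 4, and let $D$ be a clause on the right-hand side of (3). Then $D$ is not a tautology, and it contains the negation of a literal of each clause of $F \cup \mathit{Taut}(\mathcal{I}_H)$. In particular, every atom that $\mathbf{L}$ contains with both signs occurs in $D$. Define a Herbrand interpretation $J$ as follows.

1. Make every literal of $D$ false. This is possible because $D$ is not a tautology.
2. Make true every literal of $\mathbf{L}$ whose atom does not occur in $D$. This is possible because no such atom is in $\mathbf{L}$ with both signs.

The two steps assign different atoms. Let all other atoms be false.

By Step 1, each clause of $F$ has a true literal, so $J$ satisfies $F$. Since $F \models \neg H_g$, some clause $C \in H_g$ is false in $J$. Any literal $l \in C$ is then a false literal of $\mathbf{L}$. By Step 2 its atom occurs in $D$, and by Step 1 we have $\neg l \notin D$. Hence $l \in D$.

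Thus $C \subseteq D$. As $C$ is an instance of a clause of $H$, that clause subsumes $D$. □

### 3.2 Example

*Example 2* We continue Example 1 with $H_g = H$ and $\mathbf{L} = \{a, \neg a, b, c\}$. Here $\mathit{Taut}(\mathcal{I}_H) = \{\neg a \vee a\}$, and the right-hand side of (3) is the theory (2). The proof treats its clauses as follows.

| $D$ | Made true by Step 1 | Made true by Step 2 | False clause $C \in H_g$ |
|---|---|---|---|
| $a \vee e$ | $\neg a,\ \neg e$ | $b,\ c$ | $a$ |
| $\neg a \vee b \vee e$ | $a,\ \neg b,\ \neg e$ | $c$ | $\neg a \vee b$ |
| $\neg a \vee c \vee e$ | $a,\ \neg c,\ \neg e$ | $b$ | $c$ |

The last row shows the purpose of Step 2. If $b$ were false there, then $\neg a \vee b$ would be a false clause of $H_g$ that is not contained in $D$.

The purpose of the tautology is seen from the clause $b \vee e$, which arises when the tautology is omitted. Falsifying this clause leaves $a$ unassigned, and Step 2 would have to make both $a$ and $\neg a$ true.

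## 4 Further topics and related work

### 4.1 Residue complements

The proof makes no use of $B$, of $E$, or of the minimality of $D$. It therefore gives the following statement about ground theories.

**Corollary 1** *Let $F$ and $G$ be ground clausal theories such that $F \models \neg G$ and $G$ belongs to an induction field $\mathcal{I}_H$. Then $G \succeq R(F \cup \mathit{Taut}(\mathcal{I}_H))$.*

*Proof of Corollary 1* Let $D \in R(F \cup \mathit{Taut}(\mathcal{I}_H))$. Then $D$ is a non-tautological clause of the complement of $F \cup \mathit{Taut}(\mathcal{I}_H)$, which is all that the proof of the Main Theorem requires of $D$. That proof, with $G$ in place of $H_g$, yields a clause $C \in G$ with $C \subseteq D$. □

Taking $G = H_g$ gives the residue version of the Main Theorem. Yamamoto et al. (2012, Corollary 2) deduce that version from the minimal one by showing that $\tau$ and $\mu$ commute. Here one argument covers both.

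### 4.2 Comparison with earlier proofs

The closest earlier work is the original proof of Yamamoto et al. (2012), which is the only other proof of the Main Theorem known to us. (We have not examined the full text of the related thesis of Y. Yamamoto (2010).) In their numbering, that proof has two ingredients.

- Theorem 3 states that $M(M(S)) = \mu(S)$ for ground $S$. It is proved by means of minimal hitting sets in Lemmas 4–6.
- Theorem 4 states that, for ground $S$ and $T$, the entailment $S \models T$ implies $\tau(M(T)) \succeq \tau(M(S))$, provided that $S$ subsumes the tautologies of $T$. Lemmas 7 and 8 use the Subsumption theorem to decompose the entailment into resolution, subsumption and weakening steps. Lemmas 9–11 then treat each kind of step.

Theorem 4 is applied with $S = F \cup \mathit{Taut}(\mathcal{I}_H)$ and $T = M(H_g)$, and Theorem 3 is used to get back from $M(M(H_g))$ to $H_g$. The proof in Sect. 3.1 never forms a complement of the hypothesis, so it has no double complement to undo. It also applies the assumption $F \models \neg H_g$ to a single interpretation for each $D$, so it has no derivation to analyse.

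The use of complements to turn entailment into subsumption goes back to the residue hypotheses of A. Yamamoto and Fronhöfer (2000) and A. Yamamoto (2003). The idea of adding the tautologies of an induction field is due to Yamamoto et al. (2012).

Toth (2014) gives a short proof that Imparo (Kimber et al. 2009) is complete by inverse subsumption, for definite programs and a ground atomic example. His statement is a different one, since the theory to be subsumed is chosen from the ground instances of $H$. In the Main Theorem, that theory depends only on $F$ and $\mathcal{I}_H$, and the clauses are arbitrary.

Both steps in the construction of $J$ are classical. Step 1 reads a choice of literals with no complementary pair as a partial model, as is done with paths in the connection method (Bibel 1993). Step 2 is the pure literal rule of Davis and Putnam (1960). The same fact underlies the tautology test for unate covers in logic minimization (Brayton et al. 1984). The contribution of this paper is the observation that the tautologies of the induction field make Step 2 applicable, and that the two steps then prove the whole theorem.

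## 5 Conclusion and future work

We have proved the Main Theorem of Yamamoto et al. (2012), under its original assumptions, by constructing one interpretation for each clause to be subsumed. The construction explains the added tautologies: they force each such clause to mention every atom on which the literals of the induction field could conflict.

The proof does not reduce the size of the theory in (3), which can grow exponentially with the number of tautologies. For a particular hypothesis, Corollary 1 shows that tautologies are needed at most for the atoms that occur with both signs in $H_g$, since $\mathbf{L}$ may be taken to be the set of literals of $H_g$. How to anticipate these atoms during a search is a question that we leave open.
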